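# On recursive estimation of the number of components in regular mixtures: a sharp condition on the gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a recursive stochastic EM algorithm for a finite mixture whose number of components is unknown. Each observation is used once and receives one simulated label. A component is cancelled when it weighs less than one observation, and very light components are added on a schedule fixed in advance. There is no penalty, test or merging rule. The component family may have any dimension. We assume a uniform smoothness condition, which amounts to a bounded parameter range, and a second-order identifiability condition. For gains $\gamma_n=An^{-a}(\log n)^{-b}$ with $0<a<1$, $b\ge0$, and for every starting point, the estimated mixing distribution converges a.s. to the true one. The number of lasting components converges a.s. to the true number if and only if $\sum\gamma_n^2=\infty$, that is, exactly when the usual Robbins–Monro condition fails. For $a=1/2$ and $0<b\le1/2$, an averaged estimator also attains the Fisher bound of the model with known order.

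*AMS Classification Code:* 62 F 12, 62 L 20, 62 H 30

*Keywords:* Mixtures; order estimation; recursive estimation; stochastic EM; Wright–Fisher diffusion.

## 1 Introduction

The RSEM algorithm studied in (Yao, 1999) treats a stream of incomplete data by simulating the missing part of each observation and taking one gradient step on the complete likelihood. For a mixture, its theory leaves three difficulties. The number of components must be given, the limit may be a wrong stationary point, and the simulation adds variance. The first two are shared by the recursions of (Titterington, 1984) and (Cappé and Moulines, 2009).

We show that for regular mixtures one recursion can overcome all three, and that the simulation noise is what finds the number of components.

Let $f(y;\phi)>0$, $\phi\in\mathbb R^q$, be densities with respect to a $\sigma$-finite measure $dy$. For a probability measure $G$ write $G(F)=\int F\,dG$ and $g(y;G)=G(f(y;\cdot))$. The observations $Y_n$ are i.i.d. with density $g_*=g(\cdot\,;G_*)$, where
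$$G_*=\sum_{i=1}^{m_*}\alpha_i^*\delta_{\phi_i^*}$$
has positive weights and distinct atoms. No upper bound on $m_*$ is known. The gains are
$$\gamma_n=\frac{A}{n^a(\log n)^b},\qquad A>0,\quad 0<a<1,\quad b\ge0. \tag{1}$$
The clock starts at some $n_0\ge2$ with $\gamma_{n_0}<1$.

New components arrive in *bursts*. Put
$$\bar\gamma_j=\gamma_{2^j},\qquad L_j=\lceil j^2/\bar\gamma_j\rceil,\qquad \beta_j=j^3\bar\gamma_j .$$
The birth times of burst $j$ are $2^j+lL_j$, $0\le l<j^3$. We use all $j\ge j_0$, where $j_0$ is any index from which $2^j>n_0$, $\beta_j\le1/2$ and $j^3L_j<2^j$. Let $\nu$ be any distribution with full support on $\mathbb R^q$.

**Algorithm:**

(i) *Start from any finite list of components $(\alpha_k,\phi_k)$ with positive weights summing to one.*

(ii) *When $Y_{n+1}$ arrives, do the following.*

**R-step (restoration):** *draw a label $Z$ with probabilities proportional to $\alpha_kf(Y_{n+1};\phi_k)$.*

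**E-step (estimation):** *update all the weights, then the location of component $Z$ using its new weight:*
$$\alpha_k\leftarrow\alpha_k+\gamma_n(\mathbf 1_{Z=k}-\alpha_k),\qquad \phi_Z\leftarrow\phi_Z+\frac{\gamma_n}{\alpha_Z}\nabla\log f(Y_{n+1};\phi_Z).$$

**C-step (cancellation):** *remove the components of weight less than $\gamma_{n+1}$, always sparing the heaviest, and renormalize.*

**B-step (birth):** *if $n+1$ is a birth time of burst $j$, multiply the weights by $1-\beta_j$ and add a component of weight $\beta_j$, with a new label and a location drawn independently from $\nu$.*

Let $G_n=\sum_k\alpha_k\delta_{\phi_k}$ be the state at time $n$ and $m_n$ the length of the list. Then $m_n=O((\log n)^4)$ surely. A component is *adult* at time $n$ if it is initial or was born by time $n/2$. Our estimator $\hat m_n$ of the order is the number of adults. The R- and E-steps are those of RSEM, except that the updates are scaled by the weights as in (Titterington, 1984).

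Under the assumptions of §2, $G_n\to G_*$ a.s. for all gains (1), while $\hat m_n\to m_*$ a.s. if and only if $\sum\gamma_n^2=\infty$. Components that share a true atom exchange weight at random, like neutral alleles in a population of size $1/\gamma_n$. The clock of this exchange is $\sum\gamma_n^2$, and if it runs forever only one component is left at each atom.

**Earlier work.** The batch SEM algorithm was proposed in (Celeux and Diebolt, 1985) with the experimental observation that an upper bound on the order suffices if nearly empty classes are cancelled. The C-step comes from there. Established consistent order estimators optimize a penalized criterion over the whole sample (Keribin, 2000; Gassiat and van Handel, 2013; Manole and Khalili, 2021). A suitable prior also empties superfluous components (Rousseau and Mengersen, 2011), and (Zivkovic and van der Heijden, 2004) use a prior for this purpose in a recursive procedure. The attraction of stochastic gradient methods towards simpler neural networks is studied in (Chen et al., 2023).

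Mixture likelihoods can have bad local maxima (Jin et al., 2016). Global convergence is known for population EM on univariate Gaussian mixtures with free weights (arXiv:2612.34252), and for overparametrized gradient EM on separated Gaussian mixtures (Zhou et al., 2025). A global on-line method for models of fixed dimension is given in (Gerber and Douc, 2022). Adding particles to escape local minima is an idea used in (Rotskoff et al., 2019) and (De Castro et al., 2026), and our mean dynamics is a conic gradient flow in the sense of (Chizat, 2022). To our knowledge, the condition $\sum\gamma_n^2=\infty$ is new, as is the recovery of the exact order by an unpenalized one-pass recursion from an arbitrary start.

The main theorem is stated in §2, and its three parts are proved in §3, §4 and §5. Efficiency is treated in §6.

## 2 Does the algorithm find the number of components?

Let $\mathbb E_*$ denote integration against $g_*$, and put $d(\phi)=\min(1,|\phi-\phi_1^*|,\dots,|\phi-\phi_{m_*}^*|)$.

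**Assumption (S).** The map $\phi\mapsto f(y;\phi)$ is $C^3$. There is a function $M\ge1$, with $\mathbb E_*M^p<\infty$ for all $p$, such that
$$|\partial f(y;\phi)|\le M(y)f(y;\phi')$$
for all $y,\phi,\phi'$ and every partial derivative $\partial$ in $\phi$ of order $0$ to $3$.

**Assumptions (I).**

(a). The functions $f(\cdot\,;\phi_i^*)$ and $\partial_lf(\cdot\,;\phi_i^*)$, for $i\le m_*$ and $l\le q$, are linearly independent in $L^1(dy)$.

(b). For some $\psi\in L^2(g_*)$, the function $\rho(\phi)=\int\psi(y)f(y;\phi)\,dy$ vanishes at every $\phi_i^*$ and satisfies $\rho\ge d^2$.

Condition (a) says that the Fisher information of the true model is nonsingular. Condition (b) is a form of the strong identifiability of (Chen, 1995) that is uniform in the number of components. It is a dual certificate of the kind used in sparse deconvolution.

**Examples.** Take $\mathcal N(\mu(\phi),\Sigma)$ with $\Sigma$ known and $\mu_l(\phi)=R\tanh\phi_l$, so that the means range over an arbitrarily large box. Then (S) holds with $M(y)=e^{C(1+|y|)}$. Every polynomial in $\mu$ is the expectation of a polynomial in $Y$. This gives (I)-(a) by Hermite interpolation, and (I)-(b) with $\rho$ a multiple of $\prod_i|\mu(\phi)-\mu(\phi_i^*)|^2$.

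The same argument covers products of Poisson laws with means in a bounded box away from zero. It covers Student location families with a bounded range, using trigonometric polynomials. In these examples every $G_*$ is allowed, however close its atoms. Gaussian components with both mean and variance unknown are not covered.

**Theorem 1** *Assume (S) and (I), and let the gains be given by (1). For every initial list the following hold.*

*(i) Almost surely, $G_n\to G_*$ weakly and $\hat m_n$ is eventually equal to a finite number $m_\infty\ge m_*$.*

*(ii) If $\sum\gamma_n^2=\infty$, then $m_\infty=m_*$ a.s.*

*(iii) If $\sum\gamma_n^2<\infty$, then $\mathbb P(m_\infty=\ell)>0$ for every $\ell\ge m_*$.*

**Role of the restoration:** part (iii) shows that the C-step does not select the order by itself. The random labels are also needed. If $\mathbf 1_{Z=k}$ is replaced throughout by its conditional probability, as in on-line EM, two identical components remain identical whatever the gains. □

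**Notation.** We write $\mathbb E_n$ for the expectation given the past at time $n$, and often drop the index $n$. The symbol $\Delta$ denotes the change produced by the R- and E-steps only. Constants $c,C>0$ never depend on $n$ or on the current state. In bounds on increments, $M$ means $M(Y_{n+1})$. We take $n$ so large that $\gamma_nm_n<1/2$ and all weights are at least $\gamma_n/2$.

Let $J_n$ be the weight removed or added by the C- and B-steps that produce $G_{n+1}$. These steps change $G$ by $O(J_n)$ in total variation, and each surviving weight by a factor $1+O(J_n)$. A component is cancelled only once, so surely
$$\sum_{2^j\le n<2^{j+1}}J_n\le Cj^6\bar\gamma_j. \tag{2}$$

With $g=g(\cdot\,;G)$, define
$$K=\mathbb E_*\log\frac{g_*}{g},\qquad D(\phi)=\mathbb E_*\frac{f(\cdot\,;\phi)}{g}-1,$$
$$\mathcal E_G(F,F')=G(FF'+\nabla F\cdot\nabla F'),\qquad Q=\mathcal E_G(D,D).$$
By (S), both $K$ and $D$ (in $C^3$ norm) are bounded, and are Lipschitz in $G$ for total variation.

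**Lemma 1** *For $F$ bounded with bounded derivatives,*
$$|\Delta G(F)|\le C\gamma M\|F\|_{C^1},\qquad \mathbb E_n\Delta G(F)=\gamma\,\mathcal E_G(D,F)+O(\gamma^2m)\|F\|_{C^2}. \tag{3}$$
*Moreover $\mathbb E_n\Delta K\le-\gamma Q+C\gamma^2m$.*

**Proof.** Put $\mathbf 1_k=\mathbf 1_{Z=k}$, $s_k=\nabla\log f(Y_{n+1};\phi_k)$ and $\tilde\alpha_k=\alpha_k+\gamma(1-\alpha_k)$. Taylor's formula gives
$$\Delta[\alpha_kF(\phi_k)]=\gamma(\mathbf 1_k-\alpha_k)F(\phi_k)+\mathbf 1_k\Big\{\gamma s_k\cdot\nabla F(\phi_k)+\frac{\gamma^2}{2\tilde\alpha_k}s_k'\nabla^2F(\phi_k)s_k+O\Big(\frac{\gamma^3M^3}{\alpha_k^2}\Big)\Big\}. \tag{4}$$
If the expansion is stopped earlier, the braces equal $\gamma s_k\cdot\nabla F(\phi_k)+O(\gamma^2M^2/\alpha_k)\|F\|_{C^2}$, or $O(\gamma M)\|F\|_{C^1}$. This also holds for Hilbert-valued $F$. The law of $(Y_{n+1},Z)$ gives
$$\mathbb E_n\mathbf 1_k=\alpha_k(1+D(\phi_k)),\qquad \mathbb E_n[\mathbf 1_ks_k]=\alpha_k\nabla D(\phi_k),\qquad \mathbb E_n[\mathbf 1_kM^p]\le C_p\alpha_k .$$
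Summing over $k$ proves (3).

Next let $x(y)=\Delta g(y)/g(y)$. Then $1+x(y)\ge1/M(y)$ and $|x(y)|\le C\gamma M(Y_{n+1})M(y)$. Since $-\log(1+x)\le-x+x^2/(1+x)$, we get $\Delta K\le-\Delta G(D)+C\gamma^2M^2$, with $D$ held fixed. Now apply (3). ■

## 3 Stabilization and convergence of the algorithm

We first show that the births bring the algorithm close to the truth.

**Proposition 1** *Almost surely, $\liminf K(G_n)=0$.*

**Proof.** Fix $\varepsilon>0$. Let $t$ be a birth time of burst $j$, and $G_t^-$ the state just before the B-step. Suppose $K(G_t^-)>\varepsilon$. Since
$$G_*(D)=\mathbb E_*[g_*/g-1]\ge K,$$
$D$ exceeds $\varepsilon$ at some true atom. As $D$ is uniformly Lipschitz in $\phi$, for large $j$ the newborn lands in $\{D_t\ge\varepsilon/2\}$ with conditional probability at least $c(\varepsilon)>0$. Suppose it does.

Let $(\alpha_n,\phi_n)$ be this component, and put $\vartheta_n=D_n(\phi_n)$. Follow it until the first time $\sigma$ at which $\alpha_n<\beta_j/2$ or $n=t+L_j-1$. It cannot be cancelled by then. Before $\sigma$,
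$$\mathbb E_n\Delta\log\alpha=\gamma\vartheta+O(\gamma^2/\alpha),\qquad \mathbb E_n\Delta\vartheta\ge-C\gamma\sqrt Q-C\gamma^2(m+1/\alpha),$$
and both increments have conditional second moment $O(\gamma^2/\alpha)$. The claims on $\log\alpha$ follow from Taylor's formula. For $\vartheta$, split the increment into three parts.

- Moving $\phi$ with $D$ fixed contributes the mean $\gamma(\alpha/\tilde\alpha)|\nabla D(\phi)|^2+O(\gamma^2/\alpha)$.
- Changing $D$ with $\phi$ fixed contributes $-\Delta G(F)+O(\gamma^2M^2)$, where $F(\phi')=\mathbb E_*[f(\cdot\,;\phi)f(\cdot\,;\phi')/g^2]$. Here use (3) and $|\mathcal E_G(D,F)|\le C\sqrt Q$.
- The cross term has mean $O(\gamma^2)$, because $\|\Delta D\|_{C^1}\le C\gamma M$.

Over the window $[t,t+L_j)$ we have $\sum\gamma_n\sim j^2$. Up to $\sigma$ we have $\sum\gamma_n^2(m_n+1/\alpha_n)=O(1/j)$. By Doob's inequality and (2), with conditional probability tending to one uniformly, for all $t\le n\le\sigma$,
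$$\vartheta_n\ge\frac{3\varepsilon}8-C\sum_{t\le l<n}\gamma_l\sqrt{Q_l},\qquad \log\alpha_n\ge\log\beta_j+\sum_{t\le l<n}\gamma_l\vartheta_l-\frac12 .$$

On this event, suppose $C\sum\gamma_l\sqrt{Q_l}\le\varepsilon/8$ over the window. Then $\vartheta_n\ge\varepsilon/4$ and $\alpha_n>\beta_j/2$ throughout. Hence $\sigma=t+L_j-1$ and $\log\alpha_\sigma\ge-Cj+\varepsilon j^2/5>0$, which is absurd. By the Cauchy–Schwarz inequality, $\sum\gamma_lQ_l\ge c(\varepsilon)j^{-2}$ on this event. Therefore
$$\mathbb E\sum_{t\le n<t+L_j}\gamma_nQ_n\ge c(\varepsilon)j^{-2}\,\mathbb P(K(G_t^-)>\varepsilon).$$

By Lemma 1, (2) and the boundedness of $K$, the left sides add up to at most $C$ over the $j^3$ windows of the burst. Some birth time of burst $j$ thus has $\mathbb P(K(G_t^-)>\varepsilon)\le C(\varepsilon)/j$. Letting $j\to\infty$ gives $\liminf K(G_n)\le\varepsilon$ a.s. ■

Near the truth we need estimates that hold for any number of components. In $L^2(g_*)$ put
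$$e(\phi)=f(\cdot\,;\phi)/g_*,\qquad h=g/g_*-1=(G-G_*)(e),\qquad \eta=\|h\| .$$
Since $|h|\le M$, $\eta$ is bounded. Pinsker's inequality gives $\eta^4\le\mathbb E_*|h|\;\mathbb E_*M^3\le C\sqrt K$.

Let $\mathcal T$ be the span of the $e(\phi_i^*)$ and $\partial_le(\phi_i^*)$. Superscripts $\parallel$ and $\perp$ denote the projections on $\mathcal T$ and $\mathcal T^\perp$. Put
$$u=\|h^\perp\|,\quad v=\|h^\parallel\|,\quad U(\phi)=\langle h^\perp,e(\phi)\rangle,\quad V(\phi)=\langle h^\parallel,e(\phi)\rangle .$$

**Lemma 2** *For every probability measure $G$:*

*(a) $cu\le G(d^2)\le Cu$;*

*(b) $|(G-G_*)(F)|\le C\eta\|F\|_{C^2}$;*

*(c) $D=-U-V+R$ with $\|R\|_{C^3}\le C\eta^2$. In particular $\|D\|_{C^3}\le C\eta$.*

**Proof.** (a) The map $e^\perp$ and its gradient vanish at the true atoms, so $\|e^\perp\|\le Cd^2$ and $\|\nabla e^\perp\|\le Cd$. As $h^\perp=G(e^\perp)$, we get $u\le CG(d^2)$. The nonnegative function $\rho=\langle\psi,e\rangle$ vanishes at the atoms, hence so does its gradient. Thus $\psi\perp\mathcal T$, and $G(d^2)\le G(\rho)=\langle\psi,h^\perp\rangle\le Cu$.

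(b) By (I)-(a) there is $\psi_F\in\mathcal T$, of norm at most $C\|F\|_{C^1}$, such that $\langle\psi_F,e\rangle$ has the same values and gradients as $F$ at the atoms. The two functions differ by at most $C\|F\|_{C^2}d^2$, and $(G-G_*)(\langle\psi_F,e\rangle)=\langle\psi_F,h\rangle$. Use (a).

(c) The identity holds with $R(\phi)=\mathbb E_*[e(\phi)h^2/(1+h)]$. We have $1/(1+h)\le M$, and (b) applied for each fixed $y$ gives $|h|\le CM\eta$. ■

**Lemma 3** *There are $\lambda,\eta_0>0$ such that $\Psi=u^2+\lambda v^3$ satisfies, whenever $\eta\le\eta_0$,*
$$\mathbb E_n\Delta\Psi\le-c\gamma\eta^3+C\gamma(\gamma m)^{3/2},\qquad \mathbb E_n(\Delta\Psi)^2\le C\gamma^2\big(\eta^3+(\gamma m)^{3/2}\big). \tag{5}$$
*In every state, $c\eta^3\le\Psi\le C\eta^2$ and $|\Delta\Psi|\le C\gamma M$, and the C- and B-steps change $\Psi$ by $O(J_n)$.*

**Proof.** The last sentence follows from the boundedness of $\eta$ and from (3).

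The function $U$ and its gradient vanish at the atoms. Near $\phi_i^*$, with $x=\phi-\phi_i^*$, it follows that $U=\frac12x\cdot\nabla U+O(u|x|^3)$. Splitting according to whether $d\le\varepsilon$, we obtain
$$u^2=G(U)\le\tfrac12G(d|\nabla U|)+C\varepsilon uG(d^2)+\varepsilon^{-1}G(d|U|).$$
For a small fixed $\varepsilon$, Lemma 2(a) and the Cauchy–Schwarz inequality give $\mathcal E_G(U,U)\ge cu^3$.

Since $\mathcal E_{G_*}(U,F)=0$, Lemma 2(b) gives $|\mathcal E_G(U,F)|\le C\eta u\|F\|_{C^3}$. Also $\mathcal E_{G_*}(V,V)$ is a positive definite form in $h^\parallel\in\mathcal T$, so $\mathcal E_G(V,V)\ge(c-C\eta)v^2$. By Lemma 2(c),
$$\mathcal E_G(D,U)\le-cu^3+C\eta u(v+\eta^2),\qquad \mathcal E_G(D,V)\le-cv^2+C\eta^2v .$$

With $U$ and $V$ held fixed,
$$\Delta(u^2)=2\Delta G(U)+\|\Delta h^\perp\|^2,\qquad \Delta(v^3)=3v\,\Delta G(V)+O(v\gamma^2M^2+\gamma^3M^3).$$
Applying (4) to $e^\perp$ yields
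$$\mathbb E_n\|\Delta h^\perp\|^2\le C\gamma^2(G(d^2)+u^2)+C\gamma^4\sum_k\alpha_k^{-1}\le C\gamma^2(\eta+\gamma m).$$
Together with (3), these estimates give
$$\mathbb E_n\Delta\Psi\le\gamma\big[-cu^3+C\eta uv-c\lambda v^3+C_\lambda\eta^4\big]+C_\lambda\gamma^2m(\eta+\gamma).$$
As $\eta\le u+v$, Young's inequality absorbs $C\eta uv$ when $\lambda$ is large. A small $\eta_0$ then absorbs $C_\lambda\eta^4$. Young's inequality applied to $\gamma m\eta$ gives the first bound in (5). The second follows from
$$\mathbb E_n(\Delta\Psi)^2\le Cu^2\,\mathbb E_n\|\Delta h^\perp\|^2+C\gamma^2\eta^4+C\gamma^4.\qquad\blacksquare$$

We decrease $\eta_0$ so that $|D|\le1/2$ when $\eta\le\eta_0$. Put $t_j=2^j+\lceil j^{14}/\bar\gamma_j\rceil$ and $\mathcal B=\bigcup_j[2^j,t_j]$. This set of times has density zero.

**Proposition 2** *There is $\eta_1>0$ such that on $\{\eta_N\le\eta_1\}$ the following hold, with conditional probability tending to one uniformly as $N\to\infty$.*

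*(a) $\eta_n\le(\log_2n)^{-14}$ for all $n\ge3N/2$.*

*(b) For all $j$ with $2^j\ge3N/2$, every component of burst $j$ is cancelled before $t_j$, and its weight never exceeds $j^{13}\bar\gamma_j$.*

**Proof.** (a) Put $n'=n+\lceil(\log n)^{70}/\gamma_n\rceil$. The martingale differences $\Delta\Psi_n-\mathbb E_n\Delta\Psi_n$ are $O(\gamma_n)$ in every $L^p$. By Burkholder's inequality with $p$ large, their partial sums over $[n,n']$ stay below $\gamma_n^{1/3}$ in absolute value, except with probability $O(n^{-2})$. Assume they do so for all $n\ge N$. By (5) and (2),
$$\Psi_{n_2}\le\Psi_{n_1}-c\sum_{n_1\le l<n_2}\gamma_l\Psi_l^{3/2}+3\gamma_n^{1/3}$$
whenever $n\le n_1\le n_2\le n'$ and $\eta\le\eta_0$ on $[n_1,n_2)$.

Choose $\varepsilon$ so that $\Psi\le2\varepsilon$ implies $\eta\le\eta_0$, and $\eta_1$ so that $\eta\le\eta_1$ implies $\Psi\le\varepsilon$. Suppose $\Psi_n\le\varepsilon$ with $n$ large. By induction, $\Psi\le\Psi_n+3\gamma_n^{1/3}\le2\varepsilon$ on $[n,n']$. The inequality then bounds the minimum of $\Psi$ on this window by $C(\log n)^{-140/3}$. Applying it again from the time of the minimum gives $\Psi_{n'}\le C(\log n)^{-140/3}\le\varepsilon$. Iterating from $n=N$ and using $\eta^3\le C\Psi$ proves (a).

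(b) Follow a component born at time $t$ in burst $j$. Stop at the first time $\sigma$ at which it has been cancelled, or $\alpha>j^{13}\bar\gamma_j$, or $\eta>j^{-14}$, or $n=t_j$.

Apply the inequality $\sqrt{1+x}\le1+x/2-cx^2$, valid on $[-1,2]$, to $x=\Delta\alpha/\alpha$. Before $\sigma$ we have $\eta\alpha\le\bar\gamma_j/j$, so
$$\mathbb E_n\Delta\sqrt\alpha\le C\gamma\eta\sqrt\alpha-c\gamma^2/\sqrt\alpha\le-c'\bar\gamma_j^{3/2}j^{-13/2}.$$
With (2), optional stopping gives
$$\mathbb E_t\sqrt{\alpha_\sigma}+c'\bar\gamma_j^{3/2}j^{-13/2}\,\mathbb E_t(\sigma-t)\le2j^{3/2}\bar\gamma_j^{1/2}.$$
The events $\{\alpha_\sigma>j^{13}\bar\gamma_j\}$ and $\{\sigma=t_j\}$ therefore have conditional probability $O(j^{-5})$. There are $j^3$ births per burst and $\sum j^{-2}<\infty$. Finally, (a) excludes stopping because $\eta>j^{-14}$. ■

**Proof of Theorem 1(i).** By Proposition 1, there is a.s. a first time after $N$ at which $\eta\le\eta_1$. Apply Proposition 2 at that time and let $N\to\infty$. Almost surely, $\eta_n\to0$ and (b) holds for all large $j$. Lemma 2(b) gives $G_n\to G_*$.

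The set $\mathcal S$ of labels that are never cancelled is therefore finite. For large $n$ it is the set of adults. For large $n\notin\mathcal B$ it is the whole list, so weak convergence forces $m_\infty=|\mathcal S|\ge m_*$. ■

## 4 Extinction of the superfluous components

Components near the same atom are not exactly neutral. Their distances from the atom are naturally of order $\gamma^{1/4}$. The differences between their growth rates can then exceed the Wright–Fisher terms, which are of order $\gamma^2$ per step. We remove these differences by correcting the weights.

Choose $r_0>0$ so that the balls $B(\phi_i^*,2r_0)$ are disjoint. Let $\chi_i$ be smooth with values in $[0,1]$, supported in the $i$-th ball and equal to one on $B(\phi_i^*,r_0)$. Fix $i$, write $\chi=\chi_i$, $x=\phi-\phi_i^*$, $x_k=\phi_k-\phi_i^*$, and define
$$\bar x=\frac{G(\chi x)}{\alpha_i^*},\qquad \xi_k=\alpha_k\chi(\phi_k)\Big[1-\frac{|x_k|^2}4-\frac{x_k\cdot\bar x}2\Big]. \tag{6}$$
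Take $r_0<1/2$ so small that the bracket lies in $[1/2,2]$ whenever $\chi(\phi_k)>0$. By Lemma 2(b), $|\bar x|\le C\eta$. Put $\iota_i=\int|\nabla\log f(y;\phi_i^*)|^2f(y;\phi_i^*)\,dy$, which is positive by (I)-(a).

For a fixed finite set $\mathcal C$ of labels, let $\xi=(\xi_k)_{k\in\mathcal C}$ and $T=\sum_{k\in\mathcal C}\xi_k$, and put
$$\delta=\min\Big\{1,\ \max_{k\in\mathcal C}\Big(\frac{\eta+\sqrt\gamma}{\alpha_k}\Big)^{1/2}\Big\}.$$
Call $\Phi:\mathbb R^{\mathcal C}\to\mathbb R$ *admissible* if it is smooth, compactly supported, and homogeneous of degree zero near $\{\xi\in[0,2]^{\mathcal C}:T\ge\alpha_i^*/4\}$. After multiplication by a cutoff, $\xi_k/T$ and $\sum_k\xi_k^2/T^2$ are admissible.

**Lemma 4** *Let $\Phi$ be admissible. If all labels of $\mathcal C$ are present and $T\ge\alpha_i^*/4$, then*
$$\mathbb E_n\Delta\Phi(\xi)=\gamma^2\sum_{k\in\mathcal C}\Big[\frac12\xi_k\partial_k^2\Phi-\frac{\iota_i}4\chi(\phi_k)\partial_k\Phi\Big]+O\big(\gamma\delta(\eta^2+\gamma m)\big). \tag{7}$$

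Up to a time change, the leading term is the generator of a Wright–Fisher diffusion with negative mutation rates (Pal, 2013). No result about that process is needed below.

**Proof.** For $k\in\mathcal C$, Lemma 2(a) gives $\alpha_kd(\phi_k)^2\le C\eta$. Hence $d(\phi_k)$, $\eta$ and $\gamma/\alpha_k$ are all $O(\delta)$.

Put $F_0=\chi(1-|x|^2/4)$, $F_1=\chi x$ and $y_k=\alpha_kF_1(\phi_k)$. Since $\chi$ is locally $0$ or $1$ on $\{d<r_0\}$, each of
$$F_0-\chi,\quad \nabla F_0,\quad \nabla^2F_0+\tfrac12\chi\,\mathrm{Id},\quad F_1,\quad \nabla F_1-\chi\,\mathrm{Id},\quad \chi^2-\chi$$
is $O(d)$ on $\mathbb R^q$. We have
$$\Delta\xi_k=\Delta[\alpha_kF_0(\phi_k)]-\tfrac12\bar x\cdot\Delta y_k-\tfrac12y_k\cdot\Delta\bar x-\tfrac12\Delta y_k\cdot\Delta\bar x. \tag{8}$$

**Step (1): terms of order $\gamma$.** Write $D_*=D(\phi_i^*)$ and $\nabla D_*=\nabla D(\phi_i^*)$. By (3) and Lemma 2(b),(c),
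$$\mathbb E_n\Delta\bar x=\gamma\nabla D_*+O(\gamma\eta^2+\gamma^2m).$$
In (8) this error is multiplied by $y_k=O(\delta)$. With $F=F_0-\frac12\bar x\cdot F_1$, the remaining terms of order $\gamma$ in $\mathbb E_n\Delta\xi_k$ add up to
$$\gamma\alpha_k\big[DF+\nabla D\cdot\nabla F-\tfrac12F_1\cdot\nabla D_*\big](\phi_k).$$
We claim that the bracket equals
$$(D_*-\tfrac12\bar x\cdot\nabla D_*)F+O(\eta d^3+\eta^2d).$$
This is trivial where $d\ge r_0$ and near the other atoms. Near $\phi_i^*$, the bracket minus the claimed main term is
$$D-D_*-\tfrac12x\cdot(\nabla D+\nabla D_*)+O(\eta|x|^3+\eta^2|x|).$$
The explicit part is the error of the trapezoidal rule, which is $O(\eta|x|^3)$. This proves the claim.

Since $\alpha_kF(\phi_k)=\xi_k$ and $\alpha_kd(\phi_k)^3\le C\eta\delta$, the terms of order $\gamma$ equal $\xi_k$ times a factor independent of $k$, plus $O(\gamma\delta\eta^2)$.

**Step (2): terms of order $\gamma^2$.** Write $\chi_k=\chi(\phi_k)$. By (S) and $|h|\le CM\eta$,
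$$\chi_k\mathbb E_n[\mathbf 1_k|s_k|^2]=\alpha_k(\chi_k\iota_i+O(\delta)).$$
By (4), the first term of (8) therefore contributes $-\gamma^2\iota_i\chi_k/4+O(\gamma^2\delta)$. The second contributes $O(\gamma^2\eta)$.

For the last term, $\Delta y_k=\gamma\mathbf 1_k\chi_ks_k+O(\gamma\delta M^2)$. On $\{Z=k\}$ we have $\alpha_i^*\Delta\bar x=\gamma\chi_ks_k+O(\gamma\delta M^2)$, and always $|\Delta\bar x|\le C\gamma M$. Hence
$$\mathbb E_n[\Delta y_k\cdot\Delta\bar x]=\gamma^2\iota_i\xi_k/\alpha_i^*+O(\gamma^2\delta).$$
Altogether, for some $\Lambda$ independent of $k$,
$$\mathbb E_n\Delta\xi_k=\Lambda\xi_k-\gamma^2\iota_i\chi_k/4+O\big(\gamma\delta(\eta^2+\gamma m)\big).$$

**Step (3): covariances.** From (4) and (8), $\Delta\xi_k=\gamma\chi_k(\mathbf 1_k-\alpha_k)+O(\gamma\delta M^2)$. Thus
$$\mathbb E_n[\Delta\xi_k\Delta\xi_l]=\gamma^2(\xi_k\mathbf 1_{k=l}-\xi_k\xi_l)+O(\gamma^2\delta).$$
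Expand $\Phi$ to second order, with a remainder of mean $O(\gamma^3)$. Homogeneity gives $\xi\cdot\nabla\Phi=0$ and $\xi'\nabla^2\Phi\,\xi=0$, and (7) follows. ■

In the rest of this section $\sum\gamma_n^2=\infty$, so that $\gamma_n\ge c(n\log n)^{-1/2}$. Put
$$z_n=1+\eta_n/\sqrt{\gamma_n},\qquad \Gamma_n=\sum_{l\le n}\gamma_l^2 .$$

**Lemma 5** *Almost surely, $\liminf\Gamma_n^{-1}\sum_{l\le n}\gamma_l^2z_l^3<\infty$. Moreover $\sum_{l\le n}\gamma_lz_l^3=O_{\mathbb P}\big(\sum_{l\le n}\gamma_l\big)$.*

**Proof.** For integers $N,r$, let $\tau$ be the first $n\ge N$ at which either $\eta_n>\eta_0$, or $n\notin\mathcal B$ and $m_n>r$. By §3, the events $\{\tau=\infty\}$ increase to an event of probability one as $N,r\to\infty$.

Let $p\in\{1,2\}$ and $\omega_n=\gamma_n^{p-5/2}$. Since $1/n=o(\gamma_n^{3/2})$, we have $(\omega_{n+1}-\omega_n)\Psi_n=o(\gamma_n^p)z_n^2$. For $N\le n<\tau$, (5) then gives
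$$\mathbb E_n[\omega_{n+1}\Psi_{n+1}]-\omega_n\Psi_n\le\gamma_n^p(-cz_n^3+Cm_n^{3/2})+C\omega_n\mathbb E_nJ_n .$$
In the $j$-th dyadic block, the positive terms coming from $\mathcal B$ and from the $J_n$ total $O(j^{20}\bar\gamma_j^{p-1}+j^6\bar\gamma_j^{p-3/2})$. This is $O(2^j\bar\gamma_j^p)$. Summing,
$$\mathbb E\sum_{N\le l<\tau\wedge n}\gamma_l^pz_l^3\le C_{N,r}\sum_{l\le n}\gamma_l^p .$$
Use Fatou's lemma for $p=2$ and Markov's inequality for $p=1$. ■

Call a time $n$ *quiet* if $|n-2^j|>\bar\gamma_j^{-7/4}$ for all $j\ge j_0$. Large quiet times lie outside $\mathcal B$. Since $\bar\gamma_j^{-7/4}=o(2^j)$,
$$\sum_{n\text{ not quiet}}\gamma_n^2m_n\le C\sum_jj^4\bar\gamma_j^{1/4}<\infty. \tag{9}$$

**Lemma 6** *For all integers $H,r$ there is $c_0>0$ with the following property. Let $N$ be large and quiet. If $m_N\le r$, $z_N\le H$, and some component has weight at most $H\sqrt{\gamma_N}$, then with conditional probability at least $c_0$ one of the components present at time $N$ is later cancelled.*

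**Proof.** Put $\bar\gamma=\gamma_N$ and $N'=N+\lceil\bar\gamma^{-5/3}\rceil$. On $[N,N']$ there is no birth, and $\gamma_n\sim\bar\gamma$. Let $\alpha$ be the weight of the light component, and put
$$X=(\alpha/\sqrt{\bar\gamma})^{1/2},\qquad \Xi=\kappa X+\varepsilon\Psi/\bar\gamma,$$
with constants $\kappa,\varepsilon$ to be chosen. Let $\sigma$ be the first time at which a cancellation has occurred, or $X>2\sqrt H$, or $\eta>\eta_0$, or $n=N'$. If a cancellation occurs, evaluate $\Xi_\sigma$ before the C-step.

Before $\sigma$ we have $\gamma/2\le\alpha\le1/2$, and the component is drawn with probability at least $\alpha/2$. With constants depending on $H$ and $r$,
$$\mathbb E_n\Delta X\le C\bar\gamma^{3/2}z,\qquad \mathbb E_n(\Delta X)^2\ge c\bar\gamma^{3/2},\qquad |\Delta X|\le C\bar\gamma^{1/4}.$$
The first bound uses concavity and $|D|\le C\eta$. By (5),
$$\mathbb E_n\Delta\Psi/\bar\gamma\le\bar\gamma^{3/2}(C-cz^3),\qquad \mathbb E_n(\Delta\Psi/\bar\gamma)^2\le C\bar\gamma^{3/2}z^3 .$$

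We have $e^{-x}\ge1-x+\frac13\min(x^2,1)$ for all real $x$. Also $\min((x+y)^2,1)\ge x^2/2-y^2$ when $|x|\le1$. For fixed $\kappa$ and large $N$ these inequalities give
$$\mathbb E_ne^{-\Delta\Xi}\ge1+\bar\gamma^{3/2}\big[c\kappa^2-C\kappa z+c\varepsilon z^3-C\varepsilon^2z^3-C\varepsilon\big].$$
Choose $\varepsilon$ with $C\varepsilon^2\le c\varepsilon/2$. The bracket is then at least $c\kappa^2-C'\kappa^{3/2}-C'$ for every $z$. Choose $\kappa$ so large that this exceeds one, and also that $\Xi_N\le\frac32\kappa\sqrt H$. The latter is possible because $\Psi_N/\bar\gamma\le CH^2$.

Up to $\sigma$, the process $e^{-\Xi_n}(1+\bar\gamma^{3/2})^{-(n-N)}$ is thus a submartingale bounded by one. For large $N$, each way of stopping other than cancellation leaves it below $e^{-2\kappa\sqrt H}$. Optional stopping gives the result with $c_0=e^{-3\kappa\sqrt H/2}-e^{-2\kappa\sqrt H}$. ■

**Proof of Theorem 1(ii).** Fix a finite set $\mathcal C$ of more than $m_*$ labels. There are countably many such sets, so it suffices to show that $\Omega_{\mathcal C}=\{\mathcal S=\mathcal C\}$ is null.

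**Step (1).** Let $\Phi_i$ be the admissible version of $\sum_k\xi_k^2/T^2$ at the $i$-th atom, with $\xi_k=0$ for absent labels. On $\Omega_{\mathcal C}$ the weight outside $\mathcal C$ tends to zero. Hence eventually $T\ge\alpha_i^*/4$ for every $i$.

When $\delta$ is below a small constant, each component of $\mathcal C$ lies in one of the balls $B(\phi_i^*,r_0)$. If $r_i$ of them lie in the $i$-th ball, the sum in (7) equals
$$\frac1T\Big[1-\Phi_i+\frac{\iota_i}2(r_i\Phi_i-1)\Big].$$
Since $1/r_i\le\Phi_i\le1$ and $T\le2$, this is nonnegative. It is bounded below by a positive constant when $r_i\ge2$, and some $r_i$ is at least $2$. For larger $\delta$ the sum in (7) is bounded, so it can be absorbed in the error term. In all cases, eventually on $\Omega_{\mathcal C}$,
$$\mathbb E_n\Delta\sum_i\Phi_i\ge c\gamma_n^2-C\gamma_n^2\delta_n(z_n^2+m_n).$$

The process $\sum_i\Phi_i$ is bounded. Its martingale differences have variance $O(\gamma_n^2)$, so their sum is a.s. $o(\Gamma_n)$. By (2), the C- and B-steps have a finite total effect. Therefore, a.s. on $\Omega_{\mathcal C}$,
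$$\liminf\Gamma_n^{-1}\sum_{l\le n}\gamma_l^2\delta_l(z_l^2+m_l)>0, \tag{10}$$
where the sum starts once all labels of $\mathcal C$ are born.

**Step (2).** We claim that a.s. on $\Omega_{\mathcal C}$ there are an integer $H$ and infinitely many quiet times $n$ with
$$z_n\le H,\qquad \min_{k\in\mathcal C}\alpha_{k,n}\le H\sqrt{\gamma_n}. \tag{11}$$
Otherwise $\delta_n/z_n\to0$ along the quiet times, because
$$\delta_n/z_n\le\min\Big\{1/z_n,\ \big(\sqrt{\gamma_n}/\min_{k\in\mathcal C}\alpha_{k,n}\big)^{1/2}\Big\}.$$
By Lemma 5, choose a subsequence along which $\sum_{l\le n}\gamma_l^2z_l^3=O(\Gamma_n)$. At large quiet times $m_l=|\mathcal C|$, so the quiet times contribute $o(\Gamma_n)$ to the sum in (10). By (9) and Hölder's inequality, the other times contribute $O(\Gamma_n^{2/3})$. This contradicts (10).

**Step (3).** At large quiet times satisfying (11), the list is exactly $\mathcal C$. Lemma 6 bounds the conditional probability of $\Omega_{\mathcal C}$ at these times by $1-c_0$. By Lévy's zero–one law, that conditional probability tends to one a.s. on $\Omega_{\mathcal C}$. Hence $\mathbb P(\Omega_{\mathcal C})=0$. ■

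**The algorithm without births:** so far, births were needed only for Proposition 1. The other arguments apply on $\{\eta_n\to0\}$ when the B-step is omitted. They give a recursive form of the observation of Celeux and Diebolt.

**Proposition 3** *Assume (S), (I), (1) and $\sum\gamma_n^2=\infty$, and omit the B-step. Almost surely on $\{G_n\to G_*\}$, $m_n=m_*$ for all large $n$. For a fixed initial list with $\eta\le\eta_1$, the probability of this event tends to one as $n_0\to\infty$.* □

## 5 Survival under square-summable gains

**Proof of Theorem 1(iii).** Fix $\ell\ge m_*$. Split one true component into $\ell-m_*+1$ equal copies. This gives a target list $(\alpha_k^\circ,\phi_k^\circ)_{k\le\ell}$ with mixing distribution $G_*$.

Let $N=2^j+j^3L_j$, the end of the last window of burst $j$. Let $\Omega_{j,\varepsilon}$ be the event that the list at time $N$ consists of the first $\ell$ components of that burst, with weights and locations within $\varepsilon$ of the target. Call this set of labels $\mathcal C$.

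**Step (1): for each small $\varepsilon$, $\mathbb P(\Omega_{j,\varepsilon})>0$ for large $j$.** Choose a periodic word in the letters $1,\dots,\ell$, with positive frequencies within $\varepsilon/2$ of the $\alpha_k^\circ$. Modify the law of the process between times $2^j$ and $N$ as follows.

- The first $\ell$ birth locations are conditioned to lie within $\varepsilon/2$ of their targets.
- The labels $Z$ follow the word, with a component not yet born replaced by the first one.
- Given $Z$, the observation has density $f(\cdot\,;\phi_Z)$.

Each component of $\mathcal C$ is then drawn at bounded intervals. At age $s$ its weight is at least $c\min\{1,\bar\gamma_j(j^3+s)\}$, so it is not cancelled. Every present label has positive probability in the R-step, and $g_*>0$. The modified law is therefore absolutely continuous with respect to the true law up to time $N$.

Under the modified law, each location in $\mathcal C$ is a martingale whose total variance is $O(j^{-3}+\bar\gamma_j^2j^3L_j)=o(1)$. By (2), the weights in $\mathcal C$ at time $N$ are within $o(1)$ of exponential averages of the word, hence of its frequencies.

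Any other component is never drawn. Over the last window its weight would fall below $2e^{-j^2/2}<\gamma_N$, so it is cancelled. Thus $\Omega_{j,\varepsilon}$ has modified probability tending to one, and its true probability is positive.

**Step (2): for small $\varepsilon$ and large $j$, $\mathbb P(\mathcal S=\mathcal C\mid\Omega_{j,\varepsilon})>0$.** All expectations in this step are conditional on $\Omega_{j,\varepsilon}$, on which $\eta_N\le C\varepsilon$.

Fix $\eta_2\le\eta_0$ so small that $T\ge\alpha_i^*/4$ at every atom whenever both $\eta$ and the weight outside $\mathcal C$ are at most $\eta_2$. Let $\tau$ be the first time after $N$ at which one of these two bounds fails, or $\alpha_k<\alpha_k^\circ/20$ for some $k\in\mathcal C$.

By Proposition 2, with probability $1-o(1)$ all later newborns are cancelled and their total weight stays below $\eta_2$.

Before $\tau$, concavity, (5) and $\Psi\le C\eta^2$ give
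$$\mathbb E_n(\Psi+\Delta\Psi+\gamma)^{3/4}\le(\Psi+\gamma)^{3/4}-c\gamma\eta^{5/2}+C\gamma^{9/4}m^{3/2}.$$
The last term is $O(\gamma^2)$. The gains decrease, and $\sum\gamma_n^{-1/4}J_n$ has uniformly vanishing tails by (2). Hence, as $j\to\infty$,
$$\mathbb E\sum_{N\le n<\tau}\gamma_n\eta_n^{5/2}+\mathbb P(\tau<\infty,\ \eta_\tau>\eta_2)\le C\varepsilon^{3/2}+o(1). \tag{12}$$

For $k\in\mathcal C$ with $\phi_k^\circ=\phi_i^*$, let $\pi_k$ be the admissible version of $\xi_k/T$ at that atom. Initially $\pi_k=\alpha_k^\circ/\alpha_i^*+O(\varepsilon)$. Before $\tau$ we have $\delta\le C(\eta+\sqrt\gamma)^{1/2}$, so Lemma 4 gives
$$|\mathbb E_n\Delta\pi_k|\le C\gamma^2+C\gamma(\eta^2+\gamma m)^{5/4}\le C'(\gamma^2+\gamma\eta^{5/2}).$$
Also $\mathbb E_n(\Delta\pi_k)^2\le C\gamma^2$. By (12), (2), Doob's inequality and $\sum\gamma_n^2<\infty$,
$$\mathbb E\sup_{N\le n\le\tau}|\pi_{k,n}-\pi_{k,N}|\le C\varepsilon^{3/2}+o(1).$$

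Finally, $\pi_k\ge\alpha_k^\circ/(2\alpha_i^*)$ and $T\ge\alpha_i^*/4$ imply $\alpha_k\ge\pi_kT/2\ge\alpha_k^\circ/16$. Each of the three ways of reaching $\tau$ thus has probability at most $C\varepsilon^{3/2}+o(1)$. For small $\varepsilon$ and large $j$, with positive probability $\tau=\infty$ and all later newborns are cancelled. Then $m_\infty=\ell$. ■

## 6 Efficiency by averaging

Order selection requires large gains, whereas a $\sqrt n$ limit theorem requires a small bias. Both requirements are met when $a=1/2$ and $0<b\le1/2$.

Let $\theta_n$ collect the locations and all but one of the renormalized weights of the adults. Let $I(\theta)$ be the Fisher information of the corresponding mixture $g(\cdot\,;\theta)$. We use the classical scoring correction (for its recursive use see Fabian, 1978):
$$\tilde\theta_{n+1}=\theta_n+I(\theta_n)^{-1}\nabla\log g(Y_{n+1};\theta_n),$$
with a pseudo-inverse if necessary. Let $\hat\theta_n$ be the running average of the $\tilde\theta_l$, restarted whenever the set of adults changes. It is not fed back into the algorithm.

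**Theorem 2** *Assume (S) and (I), and take $a=1/2$ and $0<b\le1/2$ in (1). For every initial list, a.s. $\hat m_n=m_*$ for all large $n$. Up to the order of the components,*
$$\sqrt n\,(\hat\theta_n-\theta_*)\ \Longrightarrow\ \mathcal N\big(0,I(\theta_*)^{-1}\big),$$
*where $\theta_*$ is the true parameter of the model with $m_*$ components.*

**Proof.** By Theorem 1, eventually each ball $B(\phi_i^*,r_0)$ contains exactly one adult. Only one location moves at each step, so this matching is eventually constant. We order the adults accordingly. Relabelling is an affine map of $\theta$, under which the scoring step is equivariant once $I(\theta_n)$ is invertible.

For large $n$, Lemma 2(b), applied to $\chi_i$ and $\chi_i\cdot(\phi-\phi_i^*)$, gives
$$|\theta_n-\theta_*|\le C(\eta_n+w_n),$$
where $w_n$ is the total weight of the non-adults. By Proposition 2, eventually $w_n=0$ outside $\mathcal B$ and $w_n\le j^{16}\bar\gamma_j$ on $[2^j,t_j]$. Thus $\sum w_n^2<\infty$ a.s. By Lemma 5 and $b>0$,
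$$\sum_{l\le n}\eta_l^2\le\sum_{l\le n}\gamma_lz_l^3=O_{\mathbb P}\big(\sqrt n(\log n)^{-b}\big)=o_{\mathbb P}(\sqrt n).$$

Near $\theta_*$, the matrix $I(\theta)$ is invertible by (I)-(a). By (S),
$$\mathbb E_*\nabla\log g(\cdot\,;\theta)=-I(\theta)(\theta-\theta_*)+O(|\theta-\theta_*|^2).$$
When $\theta_n$ lies in a fixed small neighbourhood of $\theta_*$, we may therefore write
$$\tilde\theta_{n+1}-\theta_*=\varepsilon_{n+1}+O(|\theta_n-\theta_*|^2),\qquad \mathbb E_n\varepsilon_{n+1}=0 .$$
Put $\varepsilon_{n+1}=0$ at the other times, of which there are a.s. finitely many. These martingale differences have bounded conditional third moments, and their conditional covariance tends a.s. to $I(\theta_*)^{-1}$. The martingale central limit theorem applies to their sum. The remainders add up to $o_{\mathbb P}(\sqrt n)$, and the finitely many restarts do not affect the limit. ■

**Scope of the results:** all statements are asymptotic, and the exponents in the birth schedule were chosen for convenience. In the range of Theorem 2 the clock $\Gamma_n$ diverges very slowly, so smaller values of $a$ should remove superfluous components much sooner. We have not proved a finite-sample bound. Families without second-order identifiability, including the location-scale Gaussian mixtures simulated in (Yao, 1999), are not treated here. □
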